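\documentclass{article}
\usepackage[left=3cm, right=3cm, bottom=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{Why Does Autonomy Never Increase Equilibrium Delay in\\ Homogeneous Networks with a Single O/D Pair?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mehr and Horowitz studied selfish routing of regular and autonomous vehicles under Bureau of Public Roads (BPR) delays. Their main theorem concerns networks with a single origin--destination (O/D) pair that are homogeneous, meaning that full autonomy multiplies every link capacity by the same factor, at least one. It says that the equilibrium social delay is unique, and is continuous and nonincreasing in the fraction of autonomous vehicles. We derive all three conclusions from one inequality, proved in a few lines from the definition of equilibrium. No sensitivity or uniqueness theorem, convex duality, or limit of equilibria is used. The inequality also gives a Lipschitz estimate. For homogeneous networks with multiple O/D pairs, we recover their bound on the factor by which autonomy can increase the social delay. We lower it from $4/3$ to $8/7$ for affine delays, and from $2.151$ to $1.55$ for exponents at most four.
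\end{abstract}

\section{Introduction}

Autonomous vehicles can follow one another closely, so they take up less road capacity than regular vehicles. When routes are chosen selfishly, however, more capacity need not mean less delay. In~\cite{MH19}, Mehr and Horowitz examined this issue using the capacity model of~\cite{LCP17}, and gave examples in which autonomy raises the total delay. Their main theorem~\cite[Theorem~1]{MH19} rules this out when there is one O/D pair and all links gain capacity in the same proportion. The equilibrium social delay is then unique, continuous and nonincreasing as a function of the autonomy fraction.

In~\cite{MH19}, the theorem is reduced to a game with one class of vehicles, for which uniqueness is cited from the literature and the other two properties are cited from~\cite{Hal78}. Most of the work lies in these cited facts. In~\cite{CDS19}, they were proved by convex duality. The most elementary earlier route that we know combines three arguments: a comparison of two equilibria for monotonicity, an analysis of its equality case for uniqueness, and a compactness argument for continuity.

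In this paper, we show that the first of these arguments can do the work of all three. We multiply one of the two equilibria by a factor $\kappa>1$ before comparing them. A link can then contribute a positive term only if its two loads are within a factor $\kappa$ of each other, and that term is of order $(\kappa-1)^2$. Letting $\kappa$ tend to $1$ gives monotonicity and uniqueness together, and one explicit choice of $\kappa$ gives continuity.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:prior} discusses earlier proofs and the ideas we borrow. The new proof is in Section~\ref{sec:single}. Section~\ref{sec:mult} treats the second theorem of~\cite{MH19}, on multiple O/D pairs, and Section~\ref{sec:future} concludes.

\section{Nonatomic Selfish Routing}\label{sec:model}

We use the model of~\cite{MH19}. A network $G=(N,L,W)$ is a finite directed graph with nodes $N$ and links $L$, together with a set $W$ of O/D pairs. Each $w\in W$ has a nonempty set $\PP_w$ of simple paths, a demand $r_w>0$, and an autonomy fraction $\alpha_w\in[0,1]$. Write $\PP=\bigcup_w\PP_w$ and $\alpha=(\alpha_w:w\in W)$. A flow $f$ is feasible for $\alpha$ if its regular and autonomous path flows $f_p^r,f_p^a\ge0$ satisfy
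\[
\sum_{p\in\PP_w}f_p^r=(1-\alpha_w)r_w,\qquad \sum_{p\in\PP_w}f_p^a=\alpha_wr_w\qquad(w\in W).
\]
The link flows $f_l^r,f_l^a$ are the sums of the path flows through $l$. Each link has a delay $e_l(f)$, specified below. The path delays and the social delay are
\[
e_p(f)=\sum_{l\in p}e_l(f),\qquad J(f)=\sum_{p\in\PP}(f_p^r+f_p^a)\,e_p(f).
\]

\subsection{Wardrop Equilibrium}

\begin{definition}
Let $e_w(f)=\min_{p\in\PP_w}e_p(f)$. A feasible flow $f$ is a Wardrop equilibrium if $e_p(f)=e_w(f)$ whenever $p\in\PP_w$ carries positive flow of either class.
\end{definition}

In particular, $J(f)=\sum_w r_we_w(f)$ at an equilibrium.

\subsection{Delay Characterization}

The following assumption is in force throughout.

\begin{assumption}\label{as:bpr}
The link delays have the BPR form
\[
e_l(f)=a_l\left(1+\gamma_l\left(\frac{f_l^r}{m_l}+\frac{f_l^a}{M_l}\right)^{\beta_l}\right),
\]
with real parameters $a_l,\gamma_l,\beta_l\ge0$, capacities $m_l,M_l>0$, and $0^0=1$. The degree of capacity asymmetry is homogeneous: $m_l/M_l=\mu\in(0,1]$ for every $l\in L$.
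\end{assumption}

As in~\cite{MH19}, we count an autonomous vehicle as $\mu$ regular ones. The \emph{load} of $f$ is $x_p=f_p^r+\mu f_p^a$ on a path and $x_l=\sum_{p\ni l}x_p$ on a link. With $c_l(z)=a_l(1+\gamma_l(z/m_l)^{\beta_l})$, we have
\begin{equation}\label{eq:load}
e_l(f)=c_l(x_l),\qquad \sum_{p\in\PP_w}x_p=\big(1-(1-\mu)\alpha_w\big)r_w.
\end{equation}
Each $c_l$ is nonnegative, continuous and nondecreasing. For $\beta=\max_l\beta_l$, it also satisfies
\begin{equation}\label{eq:growth}
c_l(\kappa z)\le\kappa^\beta c_l(z)\qquad(z\ge0,\ \kappa\ge1).
\end{equation}

\section{Prior Work}\label{sec:prior}

\subsection{Existence of Equilibrium}

Existence is needed only so that the equilibrium social delay is defined for every $\alpha$. It follows from the potential argument of~\cite{BMW56}, which we recall. Minimize $\sum_l\int_0^{x_l}c_l(z)\,dz$ over the polytope of feasible flows. The partial derivatives in $f_p^r$ and $f_p^a$ are $e_p(f)$ and $\mu e_p(f)$. Moving a little flow of either class to a strictly faster path of the same O/D pair therefore lowers the objective, so every minimizer is an equilibrium.

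No other result quoted in this section is used in our proofs.

\subsection{Uniqueness, Monotonicity and Continuity}

For one class of vehicles and strictly increasing delays, the dependence of the travel delay on the demand was studied in~\cite{Hal78}. Continuous nondecreasing delays were treated in~\cite[Proposition~3.1]{CDS19}. There, convex duality identifies the travel delay with the derivative of the minimum potential as a function of the demand. Versions for multiple O/D pairs appear in~\cite{CDS23,WSW26}.

The closest argument to ours is that of Dafermos and Nagurney~\cite{DN84}. Adding the equilibrium conditions of two flows shows that the changes in demand and in travel delay have a nonnegative product. This conclusion is empty when the demands agree, and it does not bound the size of the change in delay. Uniqueness is therefore proved separately, by showing that two equilibria with equal demands have equal delays on every link. Continuity is then obtained by extracting a convergent sequence of equilibria, checking that its limit is an equilibrium, and applying uniqueness. See~\cite[Lemma~A.1]{CWY26} for a recent account of these two steps.

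\subsection{Scaled Flows}

Comparing an equilibrium with a flow of larger demand, one link at a time, goes back to~\cite{RT02}. Our estimate for a single link is a variant of the rectangle estimates of~\cite{CSS08}. Perturbing a test point, dividing by the perturbation and passing to the limit is familiar from Minty's method for monotone operators~\cite{Min62}.

In~\cite{EFO10}, scaled equilibria were inserted into the potential. For a single O/D pair and polynomial delays of degree at most $d$ with nonnegative coefficients, this showed that multiplying the demand by $1+\varepsilon$ multiplies the travel delay by at most $(1+\varepsilon)^d$; see also~\cite{TK20}. That estimate is sharper than ours, but it requires a weighted combination of potential inequalities and a sign check for each monomial degree. Our contribution is to place a free scaling factor in the comparison of~\cite{DN84}, which makes the separate uniqueness and continuity arguments unnecessary.

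\section{Networks with a Single O/D Pair}\label{sec:single}

Here $r$ and $\alpha$ are scalars. The following is Theorem~1 of~\cite{MH19}, with the estimate~\eqref{eq:modulus} added.

\begin{theorem}\label{thm:main}
Let $G$ satisfy Assumption~\ref{as:bpr} and have a single O/D pair with demand $r>0$.
\begin{enumerate}
\item For each $\alpha\in[0,1]$, all Wardrop equilibria have the same social delay $J(\alpha)$.
\item The function $J$ is continuous and nonincreasing. More precisely, for $0\le\alpha'\le\alpha\le1$,
\begin{equation}\label{eq:modulus}
0\le J(\alpha')-J(\alpha)\le2\left[\left(1+\frac{2(\alpha-\alpha')}{\mu}\right)^{\beta}-1\right]J(0).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f,g$ be equilibria for arbitrary $\alpha,\alpha'\in[0,1]$, with loads $x,y$. By~\eqref{eq:load}, their total path loads are $sr$ and $tr$, where $s=1-(1-\mu)\alpha$ and $t=1-(1-\mu)\alpha'$ lie in $[\mu,1]$. Every path has $e_p(f)\ge J(f)/r$, with equality when $x_p>0$. Hence
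\[
\sum_l x_lc_l(x_l)=\sum_p x_pe_p(f)=sJ(f),\qquad
\sum_l y_lc_l(x_l)=\sum_p y_pe_p(f)\ge tJ(f).
\]
Likewise, $\sum_l y_lc_l(y_l)=tJ(g)$ and $\sum_l x_lc_l(y_l)\ge sJ(g)$. For every $\kappa>1$, we claim that
\begin{equation}\label{eq:key}
(\kappa s-t)\big(J(g)-J(f)\big)
\;\le\;\sum_l(\kappa x_l-y_l)\big(c_l(y_l)-c_l(x_l)\big)
\;\le\;(\kappa-1)(\kappa^\beta-1)\,sJ(f).
\end{equation}
For the left inequality, expand the sum and insert the four relations above. For the right one, note that a summand can be positive only if $x_l<y_l<\kappa x_l$, since $c_l$ is nondecreasing. Its first factor is then at most $(\kappa-1)x_l$, and by~\eqref{eq:growth} its second is at most $(\kappa^\beta-1)c_l(x_l)$. Summing over $l$ proves the claim.

If $t\le s$, then $\kappa s-t\ge(\kappa-1)s>0$, so~\eqref{eq:key} gives $J(g)-J(f)\le(\kappa^\beta-1)J(f)$. Letting $\kappa\downarrow1$, we get $J(g)\le J(f)$. This applies to any two equilibria with $\alpha'\ge\alpha$, including $\alpha'=\alpha$, so it proves both uniqueness and monotonicity.

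If $t>s$, take $\kappa=1+2(t-s)/s$. Dividing~\eqref{eq:key} by $\kappa s-t=t-s$ gives $J(g)-J(f)\le2(\kappa^\beta-1)J(f)$. Here $\kappa\le1+2(\alpha-\alpha')/\mu$ and $J(f)\le J(0)$. Together with the first case, this proves~\eqref{eq:modulus}, and hence continuity.
\end{proof}

\begin{remark}
By~\eqref{eq:modulus}, $J$ is Lipschitz with constant $KJ(0)$, where $K$ depends only on $\mu$ and $\beta$. This holds even if some link delays are constant, or have exponents in $(0,1)$ and so are not Lipschitz themselves.
\end{remark}

\begin{remark}
The brevity of the proof does not depend on the BPR form. For arbitrary nonnegative, continuous and nondecreasing $c_l$, put $\omega(\kappa)=r\sum_l\max_{0\le z\le r}\big(c_l(\kappa z)-c_l(z)\big)$. This tends to $0$ as $\kappa\downarrow1$, by uniform continuity. Since $x_l\le sr$, inequality~\eqref{eq:key} holds with $\omega(\kappa)$ in place of $(\kappa^\beta-1)J(f)$. The same two cases then give uniqueness, monotonicity and continuity.
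\end{remark}

\section{Networks with Multiple O/D Pairs}\label{sec:mult}

With multiple O/D pairs, the social delay can increase with autonomy even in a homogeneous network~\cite{MH19}. Proposition~4 and Theorem~2 of~\cite{MH19} show that it is still unique, and bound the increase. We first prove these statements, and then improve the bound.

Fix $\alpha$ and a class $\mathcal E$ of BPR functions containing the $c_l$. As in~\cite{CSS08,MH19}, let $\lambda(\mathcal E)$ be the least $\lambda\ge0$ such that
\begin{equation}\label{eq:lambda}
\sum_l z_l\big(c_l(v_l)-c_l(z_l)\big)\le\lambda\sum_l v_lc_l(v_l)
\end{equation}
for all choices of the $c_l$ from $\mathcal E$, all $z\in\mathbb R_{\ge0}^{L}$, and all loads $v$ of flows feasible for $\alpha$.

\begin{theorem}\label{thm:mult}
Under Assumption~\ref{as:bpr}, for each $\alpha\in[0,1]^W$ all equilibria have the same social delay $J(\alpha)$. If $\lambda(\mathcal E)<1$, then $J(\alpha)\le(1-\lambda(\mathcal E))^{-1}J(0)$.
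\end{theorem}

The proof is the classical uniqueness argument followed by a condensed form of the argument in~\cite{MH19}. We claim no novelty for it.

\begin{proof}
Let $f,g$ be equilibria, possibly for different autonomy fractions, with loads $x,y$. Write $\sum_{p\in\PP_w}y_p=t_wr_w$, so that $0<t_w\le1$. As before,
\begin{equation}\label{eq:cross}
\sum_l y_lc_l(y_l)=\sum_w t_wr_we_w(g)\le J(g),\qquad
\sum_l y_lc_l(x_l)\ge\sum_w t_wr_we_w(f),
\end{equation}
and the corresponding relations hold with $f$ and $g$ exchanged.

If the autonomy fractions agree, these relations give $\sum_l(y_l-x_l)(c_l(y_l)-c_l(x_l))\le0$. Every term is nonnegative, so $c_l(x_l)=c_l(y_l)$ for all $l$. Hence $e_w(f)=e_w(g)$ for all $w$, and $J(f)=J(g)$.

If instead $f$ has no autonomous vehicles and $g$ is an equilibrium for $\alpha$, then~\eqref{eq:lambda} and~\eqref{eq:cross} give
\[
J(\alpha)\le\sum_l x_lc_l(y_l)\le\sum_l x_lc_l(x_l)+\lambda(\mathcal E)\sum_l y_lc_l(y_l)\le J(0)+\lambda(\mathcal E)J(\alpha).\qedhere
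\]
\end{proof}

The resulting factors are $4/3$ for affine delays and $2.151$ for exponents at most four, and their tightness was left open in~\cite{MH19}. The summands of~\eqref{eq:key}, taken at $\kappa=2$, show that neither is tight.

\begin{proposition}\label{prop:better}
Under Assumption~\ref{as:bpr}, let $\theta_\beta=\max_{1/2\le u\le1}(2u-1)(1-u^\beta)<1$. Then $J(\alpha)\le(1-\theta_\beta)^{-1}J(0)$ for every $\alpha\in[0,1]^W$. This factor is at most $8/7$ if $\beta\le1$, and at most $1.55$ if $\beta\le4$.
\end{proposition}

\begin{proof}
Let $f,g$ be equilibria for $0$ and $\alpha$, with loads $x,y$. Put $\Delta_l=c_l(y_l)-c_l(x_l)$ and $\Delta_l^+=\max(\Delta_l,0)$. If $p\in\PP_w$ and $x_p>0$, then
\[
e_w(g)-e_w(f)\le e_p(g)-e_p(f)\le\sum_{l\in p}\Delta_l^+.
\]
The right side is nonnegative, so it also bounds $t_w(e_w(g)-e_w(f))$. Multiplying by $x_p$, summing over all paths and using~\eqref{eq:cross}, we obtain
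\[
\sum_l y_l\Delta_l\le\sum_w t_wr_w\big(e_w(g)-e_w(f)\big)\le\sum_l x_l\Delta_l^+.
\]
We also have $J(\alpha)-J(0)\le\sum_l x_l\Delta_l$, as in the previous proof. Add the two inequalities and discard the links with $\Delta_l\le0$, on which $(x_l-y_l)\Delta_l\le0$ and $\Delta_l^+=0$. This gives
\[
J(\alpha)-J(0)\le\sum_{l:\,\Delta_l>0}(2x_l-y_l)\Delta_l.
\]
A summand can be positive only if $x_l<y_l<2x_l$. In that case, with $u=x_l/y_l$, inequality~\eqref{eq:growth} gives $c_l(x_l)\ge u^\beta c_l(y_l)$, so the summand is at most $(2u-1)(1-u^\beta)\,y_lc_l(y_l)$. By~\eqref{eq:cross}, $J(\alpha)-J(0)\le\theta_\beta J(\alpha)$. Finally, $\theta_\beta$ is nondecreasing in $\beta$, with $\theta_1=1/8$ (at $u=3/4$) and $\theta_4=0.3543\ldots$ (at $u=0.796\ldots$).
\end{proof}

\section{Conclusion and Future Work}\label{sec:future}

For homogeneous networks with a single O/D pair, the uniqueness, monotonicity and continuity of the equilibrium social delay all follow from inequality~\eqref{eq:key}. For homogeneous networks with multiple O/D pairs, the same link terms give a smaller bound on the harm that autonomy can cause. We do not claim that the constants in Proposition~\ref{prop:better} are optimal, and determining the exact worst case is a natural next step.

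\end{document}
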